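# Decoder Ties Can Affect the Error Exponent of the Binary Symmetric Channel When a Function of the Input Is Decoded

Claude

*Autonomous unpublished manuscript*

**Abstract.** A codeword is sent over the memoryless binary symmetric channel (BSC), and a maximum a posteriori (MAP) decoder estimates a function of it, such as a message bit or a coset. When the whole codeword is estimated, decoder ties are known not to affect the error exponent. We show that this fails for functions. On every BSC there are asymptotically good codes, with uniform input and a one-bit function, whose error probability has a positive exponent while the probability of a tie-free error has a strictly larger one. We then give two conditions, each of which makes ties harmless under every input distribution. One is that the function has threshold degree $o(n)$, where $n$ is the blocklength. The other is that it can be decoded with maximal error probability at most a constant smaller than $1/2$. For binary functions of the Hamming weight on $\{0,1\}^n$, the first condition is also necessary.

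## I. Introduction

Let a binary code of blocklength $n$ be used over the BSC with crossover probability $0<p<1/2$, and put $q\triangleq(1-p)/p$. Write $a_n$ for the MAP error probability, and $b_n$ for the probability that the transmitted codeword does not maximize the posterior. Thus $b_n$ is the error probability of a decoder whose ties are all resolved in its favor. It is also the limiting form of the generalized Poor–Verdú bound [3], [4]. Chang, Chen and Alajaji proved the following, extending the uniform-input result of [2].

**Theorem 1 ([1]).** *For every binary code and every input distribution,*
$$b_n\le a_n\le(1+2qn)\,b_n. \tag{1}$$

Hence $a_n$ and $b_n$ have the same exponent. Ties have also been studied in random coding bounds [5], [6]. In all of these works the decoder estimates the whole codeword.

A receiver often needs less. It may want one message bit, the group to which a source symbol belongs, or a bin index [7]. Degenerate maximum-likelihood decoding of a quantum CSS code asks only for a coset [8]. The MAP decoder then compares sums of posterior probabilities. In this paper we ask whether ties between such sums can affect the error exponent. We have not found this question in the literature.

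We show that they can, even for good codes with uniform input and exponentially small error probability. We then show that they cannot if the function has low degree, or if it can be decoded with a worst-case advantage. The second condition covers linear functions on linear codes whose error probability under uniform input stays below a constant smaller than $1/2$. For binary functions of the Hamming weight we obtain a necessary and sufficient condition.

The proofs in [1], [2] charge a tied output to an erroneous output one bit flip away. Two sums, however, can agree on a whole Hamming ball. We show that the radius of such a ball is governed exactly by the threshold degree of Minsky and Papert [9], using the linear programming duality familiar from [10], [11]. Our second condition uses isoperimetry, which was applied to decoding thresholds in [12]. Our constructions borrow two ideas: hiding a coset behind erasures [13], and dual witnesses that are bounded below on a prescribed set [14].

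Section II states the results and outlines the arguments. The proofs are in Section III and Appendices A–B, and Section IV concludes.

Throughout, $[n]\triangleq\{1,\dots,n\}$, $|x|$ is the Hamming weight, $d(x,y)$ is the Hamming distance, and $\|\cdot\|$ is the $\ell_1$ norm.

## II. Main Results

Let $f$ be a nonconstant function on a code $\mathcal C_n\subseteq\{0,1\}^n$. We call its values *labels*. The input $X$ has distribution $P_X$ on $\mathcal C_n$, which may vanish on some codewords. The decoder estimates $U=f(X)$ from the output $Y$. With $W(y|x)\triangleq p^{d(x,y)}(1-p)^{n-d(x,y)}$, define
$$P(u,y)\triangleq\sum_{x:f(x)=u}P_X(x)W(y|x),\qquad P^*(y)\triangleq\max_uP(u,y).$$
Flipping one output bit changes $W$ by a factor $q$ or $1/q$, so
$$P(u,y)\le q^{d(y,y')}P(u,y'). \tag{2}$$
Let $\mathcal I(y)$ be the set of labels attaining $P^*(y)$. The output $y$ is *tied* if $|\mathcal I(y)|\ge2$. As in [1], we separate ties from tie-free errors:
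$$\mathcal T_u\triangleq\{y\text{ tied}:u\in\mathcal I(y)\},\qquad \mathcal N_u\triangleq\{y:u\notin\mathcal I(y)\},$$
$$a_n\triangleq1-\sum_yP^*(y),\qquad b_n\triangleq\sum_uP(u,\mathcal N_u),\qquad\delta_n\triangleq\sum_uP(u,\mathcal T_u).$$
For injective $f$ these are the quantities of [1]. The definitions give
$$a_n-b_n=\sum_y\big(|\mathcal I(y)|-1\big)P^*(y),\qquad b_n+\tfrac12\delta_n\le a_n\le b_n+\delta_n. \tag{3}$$
If there are two labels, $a_n$ is the sum of $\min_uP(u,y)$ over all outputs, and $b_n$ is the same sum over untied outputs. In that case every decoder $\hat u$ satisfies
$$\tfrac12\Pr[Y\text{ tied}]\le a_n\le\Pr[\hat u(Y)\ne U],\qquad b_n\le\Pr[\hat u(Y)\ne U,\ Y\text{ untied}]. \tag{4}$$

**Definition 1.** A real polynomial in $x_1,\dots,x_n$ *separates* labels $u\ne v$ if it is positive on $f^{-1}(u)$ and negative on $f^{-1}(v)$. The *threshold degree* $\deg f$ is the least $k$ such that every two labels are separated by some polynomial of degree at most $k$.

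**Theorem 2.** *Let $k=\deg f$, and let $P_X$ be arbitrary.*

*i) For every $0<p<1/2$,*
$$a_n\le b_n\sum_{j=0}^k\binom njq^j. \tag{5}$$
*In particular, $a_n\le e^{o(n)}b_n$ if $k=o(n)$.*

*ii) If there are two labels, then $a_n\le p^{-k}b_n$ for all $p$ outside a finite set that depends on $\mathcal C_n$, $f$ and $P_X$.*

**Remark 1.** Two distinct codewords are separated by a polynomial of degree one. For injective $f$, (5) therefore gives (1) with $1+qn$ in place of $1+2qn$.

**Theorem 3.** *There is a constant $\kappa_p$, depending only on $p$, with the following properties.*

*i) Suppose that some decoder, possibly randomized, returns $f(x)$ with probability at least $1-\lambda$ for every transmitted $x\in\mathcal C_n$, where $\lambda<1/2$. Then, under every input distribution,*
$$a_n\le\frac{\kappa_p\sqrt n}{(1-2\lambda)^2}\,b_n. \tag{6}$$

*ii) Let $\mathcal C_n$ and $f$ be linear over $\mathbb F_2$. Then the MAP error probability under uniform input, if less than $1/2$, may be used as $\lambda$ in (6). Moreover, if the input is uniform and $a_n\le1/4$, then*
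$$a_n\le\kappa_p\sqrt{\frac{n}{\ln(1/a_n)}}\;b_n. \tag{7}$$

By (7), ties cost only a constant factor in coset decoding with uniform input whenever the error probability is exponentially small. The next theorem shows that linearity cannot be dropped from this statement.

**Theorem 4.** *For every $0<p<1/2$ there is an $E_0>0$ with the following property. For every $0<E<E_0$ there are codes $\mathcal C_n$, with rate and relative minimum distance bounded away from zero, and binary functions $f_n$ on them, such that under uniform input the two labels are equiprobable and*
$$a_n=\Theta(2^{-En}),\qquad b_n=O(2^{-E_0n}). \tag{8}$$
*Each $\mathcal C_n$ is a union of two affine subspaces.*

Since $E$ may be as small as we like, the ratio of the two exponents can be arbitrarily large.

**Theorem 5.** *Let $\mathcal C_n=\{0,1\}^n$ and $f_n(x)=s_n(|x|)\in\{-1,1\}$. Let $k_n\ge1$ be the number of weights $w$ with $s_n(w)\ne s_n(w+1)$. For each fixed $0<p<1/2$, the following are equivalent:*

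*i) $a_n\le e^{o(n)}b_n$ for every sequence of input distributions;*

*ii) $k_n=o(n)$.*

*More precisely, for each $\alpha>0$ there is a $c=c(p,\alpha)>0$ such that, if $n$ is large and $k_n\ge\alpha n$, some input distribution gives each label probability at least $1/3$ and satisfies*
$$a_n\le e^{-cn},\qquad b_n\le e^{-cn}a_n. \tag{9}$$

For instance, ties never affect the exponent of the majority function. Under suitable input distributions they do affect that of the parity function, and that of the test whether $|x|$ is divisible by $3$.

**Remark 2.** With two labels a fair coin achieves $\lambda=1/2$. Theorems 4 and 5 therefore show that the threshold $1/2$ in Theorem 3 is sharp.

*List of Main Symbols:*

| Symbol | Meaning | Introduced in |
|---|---|---|
| $\mathcal I(y)$ | Labels of maximal posterior probability | Section II |
| $\mathcal T_u,\ \mathcal N_u$ | Outputs giving a tie, or a tie-free error, for label $u$ | Section II |
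| $\epsilon_x$ | Probability of a tie or an error when $x$ is sent | Section III-B |
| $V(w,j)$ | Probability of output weight $j$ given input weight $w$ | Section III-D |
| $\mu(w)$ | Mean output weight given input weight $w$ | Section III-D |
| $J$ | Interval of output weights on which ties are forced | Proposition 4 |

*Overview of the Proofs:* For Theorem 2, all but at most one of the labels tied at an output lose at some output within distance $k$. For Theorem 3, outputs on the boundary of a decoding region contribute to $b_n$. Isoperimetry then controls all codewords except those that almost always lead to a tie or an error, and the assumed decoder controls the rest.

The two constructions combine a large, reliably decoded part of the input with a small part that almost always produces a tie. The difficulty is that every codeword contributes to every output, so the large part must also cancel exactly on the outputs typical of the small part. In Theorem 4 the cancellation comes from symmetry. In Theorem 5 we first cancel approximately, and then remove the remainder by interpolation.

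## III. Proofs of the Theorems

### A. Balls of Ties and the Proof of Theorem 2

**Proposition 1.** *Fix labels $u\ne v$, an output $y$ and an integer $k\ge0$. Exactly one of the following holds.*

*i) Some polynomial of degree at most $k$ separates $u$ and $v$.*

*ii) Under some input distribution, $P(u,y')=P(v,y')>0$ for all $y'$ with $d(y,y')\le k$.*

*Proof.* Let $z_i(x)$ equal $q$ if $x_i\ne y_i$ and $1/q$ otherwise. If $y^S$ is obtained from $y$ by flipping the positions in $S$, then
$$W(y^S|x)=W(y|x)\prod_{i\in S}z_i(x).$$
Each $z_i$ is a nonconstant affine function of $x_i$. Hence the products with $|S|\le k$ span the polynomials of degree at most $k$ on $\{0,1\}^n$.

Define $\psi(x)\triangleq\pm P_X(x)W(y|x)$, with the plus sign on $f^{-1}(u)$ and the minus sign on $f^{-1}(v)$. Put $\psi=0$ elsewhere. Then
$$P(u,y^S)-P(v,y^S)=\sum_x\psi(x)\prod_{i\in S}z_i(x).$$
Up to scaling, every nonzero $\psi$ with these weak signs arises in this way, by taking $P_X\propto|\psi|/W(y|\cdot)$. Thus ii) says that some nonzero $\psi$ with these signs is orthogonal to all polynomials of degree at most $k$. By Gordan's theorem of the alternative, this holds exactly when i) fails. ∎

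*Proof of Theorem 2.* i) Call $u\in\mathcal I(y)$ *exposed at $y$* if $u\notin\mathcal I(y')$ for some $y'$ with $1\le d(y,y')\le k$. Two unexposed labels would be tied on the whole ball of radius $k$, which Proposition 1 excludes. So at least $|\mathcal I(y)|-1$ labels are exposed, and (2) gives
$$\big(|\mathcal I(y)|-1\big)P^*(y)\le\sum_{y':\,1\le d(y,y')\le k}q^{d(y,y')}\sum_{u\notin\mathcal I(y')}P(u,y').$$
Summing over $y$ and using (3) proves (5). The sum in (5) is at most $(eqn/k)^k$, which is $e^{o(n)}$ when $k=o(n)$.

ii) Take the labels to be $\pm1$, and let $g=fP_X$, extended by zero outside $\mathcal C_n$. Put
$$\chi_S(x)\triangleq(-1)^{\sum_{i\in S}x_i},\qquad\hat g(S)\triangleq\sum_xg(x)\chi_S(x),\qquad g_j\triangleq\sum_{|S|=j}\hat g(S)\chi_S .$$
Since $W(y|x)=2^{-n}\sum_S(1-2p)^{|S|}\chi_S(x)\chi_S(y)$,
$$P(1,y)-P(-1,y)=2^{-n}\sum_{j=0}^n(1-2p)^jg_j(y). \tag{10}$$
A separating polynomial has positive inner product with $g$. Hence $\hat g(S)\ne0$ for some set $S$ of size $j\le k$. For each $y$ with $g_j(y)\ne0$, the right side of (10) is a nonzero polynomial in $p$. Exclude the finitely many roots of these polynomials.

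Partition $\{0,1\}^n$ into subcubes by fixing the coordinates outside $S$. On each subcube, the coefficient of $\chi_S$ in the restriction of $g_j$ is $\hat g(S)$. Each subcube therefore contains an untied output $y'$. By (2), the sum of $\min_uP(u,y)$ over that subcube is at most $(1+q)^j\min_uP(u,y')$. Adding over the subcubes gives $a_n\le p^{-j}b_n\le p^{-k}b_n$. ∎

**Example 1.** Repeat each of $k$ uniform bits twice, and let the label be the parity of the $k$ bits. Then $\deg f\le k$. A received pair $01$ or $10$ erases its bit and ties the parity. With $\theta\triangleq1-2p(1-p)$,
$$a_n=\tfrac12\big(1-(1-2p)^k\big),\qquad b_n=\tfrac12\big(\theta^k-(1-2p)^k\big),$$
so $a_n/b_n\ge\theta^{-k}$ for every $p$. Exponential dependence on $k$ is thus unavoidable in both parts of Theorem 2. Here $a_n\to1/2$ as $k\to\infty$, whereas in Theorems 4 and 5 decoding is reliable. □

### B. Boundaries of Decoding Regions and the Proof of Theorem 3

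We use the following inequality of Talagrand [15]. Let $\nu$ be the i.i.d. Bernoulli($p$) measure on $\{0,1\}^n$. For a set $A$ and $y\in A$, let $h_A(y)$ be the number of neighbors of $y$ outside $A$. There is a $c_p>0$, depending only on $p$, such that for every $A$,
$$\sum_{y\in A}\nu(y)\sqrt{h_A(y)}\ge c_p\,\Gamma(\nu(A)),\qquad\Gamma(\epsilon)\triangleq\epsilon(1-\epsilon)\sqrt{\ln\frac1{\epsilon(1-\epsilon)}}. \tag{11}$$
Here $\Gamma(0)=\Gamma(1)=0$. Note that $\Gamma(\epsilon)\ge\epsilon(1-\epsilon)$.

Put $\epsilon_x\triangleq W(\mathcal T_{f(x)}\cup\mathcal N_{f(x)}\,|\,x)$, so that $\sum_xP_X(x)\epsilon_x=b_n+\delta_n$.

**Proposition 2.** *With $K\triangleq q^2/c_p$, every code, function and input distribution satisfy*
$$\sum_xP_X(x)\,\Gamma(\epsilon_x)\le K\sqrt n\,b_n. \tag{12}$$

*Proof.* Let $A_u\triangleq\{y:\mathcal I(y)=\{u\}\}$, and let $\partial_u$ consist of the points of $A_u$ that have a neighbor outside $A_u$. If $y\in\partial_u$, then at such a neighbor $y'$ some $v\ne u$ has $P(v,y')\ge P(u,y')$. By (2), $P(u,y)\le q^2P(v,y)$. Also $y\in\mathcal N_v$. The sets $\partial_u$ are disjoint, so
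$$\sum_xP_X(x)\,W(\partial_{f(x)}|x)=\sum_uP(u,\partial_u)\le q^2b_n.$$
The measure $W(\cdot|x)$ is a translate of $\nu$, and it gives $A_{f(x)}$ mass $1-\epsilon_x$. Since $h_A\le n$, (11) yields $\sqrt n\,W(\partial_{f(x)}|x)\ge c_p\Gamma(\epsilon_x)$, and (12) follows. ∎

*Proof of Theorem 3.* i) Let $D(u|y)$ be the probability that the assumed decoder outputs $u$ on receiving $y$. Put $\gamma\triangleq1-2\lambda$ and
$$B\triangleq\{x:\epsilon_x>1-\gamma/2\},\qquad\sigma\triangleq\sum_{x\notin B}P_X(x)\epsilon_x .$$
By (12),
$$\sigma\le\frac{2K\sqrt n}{\gamma}\,b_n. \tag{13}$$

To bound $P_X(B)$, consider
$$R\triangleq\sum_u\ \sum_{y\in\mathcal T_u\cup\mathcal N_u}P(u,y)D(u|y).$$
This is the probability that $Y\in\mathcal T_U\cup\mathcal N_U$ and the assumed decoder is correct. Given $X=x\in B$, that event has probability at least $1-\lambda-\gamma/2=1/2$. Thus $R\ge P_X(B)/2$.

At a tied output $y$,
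$$\sum_{u\in\mathcal I(y)}D(u|y)\le1\le\sum_{u\in\mathcal I(y)}\big(1-D(u|y)\big),$$
and all $u\in\mathcal I(y)$ have the same $P(u,y)$. Therefore
$$R\le b_n+\sum_xP_X(x)\sum_{y\in\mathcal T_{f(x)}}W(y|x)\big(1-D(f(x)|y)\big)\le b_n+\sigma+\lambda P_X(B).$$
In the last step the inner sum is bounded by $\epsilon_x$ for $x\notin B$ and by $\lambda$ for $x\in B$. The two bounds on $R$ give $P_X(B)\le2(b_n+\sigma)/\gamma$. By (3) and (13),
$$a_n\le\sigma+P_X(B)\le\frac{2b_n+3\sigma}{\gamma}\le\frac{(2+6K)\sqrt n}{\gamma^2}\,b_n .$$
This is (6) with $\kappa_p=2+6K$.

ii) Under uniform input, $\mathcal I(y+c)=\mathcal I(y)+f(c)$ for every $c\in\mathcal C_n$. So the MAP decoder with uniformly random tie-breaking has the same error probability for every codeword, which proves the first claim.

For the same reason $\epsilon_x=b_n+\delta_n$ for all $x$, and by (3) this lies in $[a_n,2a_n]$. If $a_n\le1/4$, then $a_n/2\le\epsilon_x(1-\epsilon_x)\le2a_n$. Hence
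$$\Gamma(\epsilon_x)\ge\frac{a_n}2\sqrt{\ln\frac1{2a_n}}\ge\frac{a_n}{2\sqrt2}\sqrt{\ln\frac1{a_n}},$$
and (12) gives (7). ∎

**Remark 3.** Suppose $a_n<1/4$, with no assumption on the code or the function. The codewords with $\epsilon_x>1/2$ have total probability at most $4a_n$. By (12), deleting them and renormalizing leaves an error probability of at most $2K\sqrt n\,b_n/(1-4a_n)$. So when $a_n\to0$, a gap between the exponents can always be removed by expurgating a set of vanishing probability.

### C. A Union of Two Affine Codes and the Proof of Theorem 4

*Choice of an outer code.* Let $Z\triangleq2\sqrt{p(1-p)}<1$. Fix an integer $t$ so large that $\varepsilon\triangleq1/(t+1)$ satisfies
$$\varepsilon\le2p(1-p),\qquad(1+Z^{2t})(1-\varepsilon/2)<1 .$$
Fix $\rho$ with $\log_2(1+Z^{2t})<\rho<-\log_2(1-\varepsilon/2)$. Then $0<\rho<1/2$. Put $m=\lfloor n/(2t+2)\rfloor$ and $r=\lceil\rho m\rceil$.

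Choose $H\in\mathbb F_2^{r\times m}$ and $\ell\in\mathbb F_2^m$ uniformly and independently, and let $\mathcal D=\ker H$. Call $S\subseteq[m]$ *blinding* if it contains the support of some $c\in\mathcal D$ with $\ell\cdot c=1$. Supersets of blinding sets are blinding. Define
$$\pi_1\triangleq\Pr[S\text{ is not blinding}],\qquad\pi_2\triangleq\sum_{c\in\mathcal D\setminus\{0\}}Z^{2t|c|},$$
where $S$ contains each index independently with probability $\varepsilon$.

A set $S$ is blinding if $\ell$ and the rows of $H$, restricted to $S$, are linearly independent. For fixed $S$ this fails with probability at most $2^{r+1-|S|}$. Averaging over $H$ and $\ell$,
$$\mathbb E\,\pi_1\le2^{r+1}(1-\varepsilon/2)^m,\qquad\mathbb E\,\pi_2\le2^{-r}(1+Z^{2t})^m .$$
Both bounds are exponentially small in $m$. So is the expected number of nonzero words of $\mathcal D$ of weight at most $\tau m$, if $0<\tau<1/2$ has binary entropy less than $\rho$. By Markov's inequality there is a constant $0<\zeta<1/2$ such that, for all large $m$, some $H$ and $\ell$ give
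$$\pi_1\le2^{-\zeta m},\qquad\pi_2\le2^{-\zeta m},\qquad d_{\min}(\mathcal D)>\tau m. \tag{14}$$
Fix them. Then $\dim\mathcal D\ge m/2$. Since $\pi_1<1$, the map $c\mapsto\ell\cdot c$ is not identically zero on $\mathcal D$.

*The code.* Put $E_0\triangleq\zeta/(2t+2)$. Given $0<E<E_0$, let $\mathcal D'$ be a subspace of $\mathcal D$ of dimension $\lfloor En\rfloor$. Write $c^{[j]}$ for the word $c$ with each bit repeated $j$ times. Let $v$ consist of $m$ copies of the block $0^t1^t$. Define
$$\mathcal A\triangleq\{(c^{[2t]},e^{[2]}):c\in\mathcal D,\ e\in\mathcal D'\},\qquad\mathcal B\triangleq\{(v,c^{[2]}):c\in\mathcal D\}.$$
Let $\mathcal C_n=\mathcal A\cup\mathcal B$, padded with zeros to length $n$. The padding has no effect on decoding. On both parts the label is $\ell\cdot c$.

Distances within either part exceed $2\tau m$, and distances between the parts are at least $tm$. Also $|\mathcal C_n|\ge2^{m/2}$. Under uniform input the labels are equiprobable, and
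$$\eta\triangleq\Pr[X\in\mathcal B]=\frac1{1+2^{\lfloor En\rfloor}} .$$

*Exact ties.* Write the output as $(y',y'')$, where $y'$ has $m$ blocks of length $2t$ and $y''$ has $m$ blocks of length $2$. Let $S'$ and $S''$ index the blocks of $y'$ and $y''$ that contain equally many zeros and ones.

Suppose $S'$ is blinding, with witness $c_0$. The map $c\mapsto c+c_0$ then exchanges the labels on $\mathcal A$ and preserves $W(y|\cdot)$. So $\mathcal A$ contributes equally to the two labels. The same holds for $\mathcal B$ when $S''$ is blinding. If both sets are blinding, $y$ is tied.

When a word of $\mathcal B$ is sent, each index enters $S''$ independently with probability $2p(1-p)\ge\varepsilon$. An index enters $S'$ when the two halves of its block suffer equally many flips. These events are independent, and by Cauchy–Schwarz each has probability
$$\sum_{i=0}^t\Big[\binom tip^i(1-p)^{t-i}\Big]^2\ge\frac1{t+1}=\varepsilon .$$
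Consequently,
$$\Pr[Y\text{ untied}\mid X\in\mathcal B]\le2\pi_1. \tag{15}$$

*The two error probabilities.* Let $\hat u$ find a word $c\in\mathcal D$ with $c^{[2t]}$ nearest to $y'$ and output $\ell\cdot c$. By the union–Bhattacharyya bound, it errs with probability at most $\pi_2$ when $X\in\mathcal A$. Now (4) and (15) give
$$\tfrac12\eta(1-2\pi_1)\le a_n\le\eta+\pi_2,\qquad b_n\le\pi_2+2\eta\pi_1 .$$
Since $2^{-\zeta m}=O(2^{-E_0n})$, (14) yields (8). ∎

### D. An Interval of Tied Weights and the Proof of Theorem 5

Write $s=s_n$ and $k=k_n$. Let $v_1<\dots<v_k$ be the weights with $s(v_i)\ne s(v_i+1)$. Up to sign, $\prod_i(|x|-v_i-\tfrac12)$ separates the two labels. Theorem 2 therefore shows that ii) implies i). If ii) fails, then $k_n\ge\alpha n$ along a subsequence for some $0<\alpha\le1$, so it remains to prove (9).

Let $V(w,j)\triangleq\Pr[\,|Y|=j\mid|X|=w\,]$ and $\mu(w)\triangleq pn+(1-2p)w$. Hoeffding's inequality gives
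$$\sum_{j:\,|j-\mu(w)|\ge r}V(w,j)\le2e^{-2r^2/n}. \tag{16}$$
For a real vector $G$ indexed by $\{0,\dots,n\}$, write $(GV)(j)\triangleq\sum_wG(w)V(w,j)$. Let $\mathbf 1_w$ be the unit vector at $w$.

**Definition 2.** The vector $G$ is *compatible* if $s(w)G(w)\ge0$ for all $w$. It has *order $t$* if $\sum_wG(w)Q(w)=0$ for every polynomial $Q$ of degree less than $t$.

A nonzero compatible $G$ defines an input distribution, for which symmetry gives
$$P_X(x)=\frac{\big|G(|x|)\big|}{\binom n{|x|}\|G\|},\qquad P(1,y)-P(-1,y)=\frac{(GV)(|y|)}{\binom n{|y|}\|G\|}. \tag{17}$$
So $y$ is tied exactly when $(GV)(|y|)=0$.

We need two estimates, proved in the appendices. The first says that the channel nearly annihilates a vector of high order and short support. The second bounds the cost of prescribing $GV$ exactly on an interval.

**Proposition 3.** *If $G$ has order $t\ge1$ and is supported in an interval of length $\Lambda$, then*
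$$\max_j|(GV)(j)|\le\|G\|\left(\frac{3\Lambda}{\sqrt{p(1-p)\,tn}}\right)^t .$$

**Proposition 4.** *There is a constant $C_0=C_0(p)$ with the following property. Fix $0<\beta\le p/4$, let $n$ be large, and put $m=\lfloor\beta n\rfloor$. For a weight $w^*$, let $J$ be the set of integers within distance $m$ of $\lfloor\mu(w^*)\rfloor$. For every $\varphi:J\to\mathbb R$ there is a vector $F$, supported within distance $2m$ of $w^*$, such that*
$$FV=\varphi\ \text{ on }J,\qquad\|F\|\le(C_0/\beta)^{2m}\max_J|\varphi| .$$

*Proof of (9).* We take $\beta>0$ small in terms of $p$ and $\alpha$, then take $n$ large, and put $m=\lfloor\beta n\rfloor$. The constants $C_1$ and $c_0$ below depend only on $p$ and $\alpha$.

*Step 1: a short alternating sequence.* Split the $v_i$ with $k/3\le i\le2k/3$ into groups of $8m+1$ consecutive terms, discarding any remainder. There are at least $\alpha n/(25m)$ groups, and they span disjoint intervals. Some group $w_0<\dots<w_{8m}$ therefore has $w_{8m}-w_0\le25m/\alpha$. The signs $s(w_i)$ alternate.

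Let $I\triangleq[w_0-2m,\,w_{8m}+2m]$. Its length is at most $\Lambda\triangleq30m/\alpha$. It lies between $0$ and $v_k$, at distance at least $\alpha n/4$ from both.

*Step 2: a concentrated vector.* Define
$$\Delta(w_i)\triangleq\frac{s(w_i)}{\prod_{l\ne i}|w_i-w_l|}, \tag{18}$$
and $\Delta=0$ elsewhere. This vector is compatible. Up to a global sign its entries are the coefficients of a divided difference, so it has order $8m$. Let $w^*$ maximize $|\Delta|$, and let $G_0$ be the vector of norm one that is a positive multiple of
$$\Delta(w)\left(1-\frac{(w-w^*)^2}{\Lambda^2}\right)^m .$$
Then $G_0$ is compatible, has order $6m$, and satisfies
$$\sum_{w:\,|w-w^*|\ge m/2}|G_0(w)|\le(8m+1)\left(1-\frac{\alpha^2}{3600}\right)^m. \tag{19}$$
Let $J$ be the interval that Proposition 4 associates with $w^*$.

*Step 3: room for a correction.* Fix an integer $w$ with $|w-w^*|\le2m$. There is an alternating sequence of $8m+1$ points of $I$ that contains $w$. Indeed, suppose $w$ is not among the $w_i$. If $w$ has a neighbor of the same sign in that sequence, substitute $w$ for it. Otherwise $w$ lies beyond one end, and we add $w$ there and drop the point at the other end.

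Apply (18) to this sequence. The entry at $w$ has magnitude at least $\Lambda^{-8m}$. The points are distinct integers, so the norm is at most
$$\sum_{i=0}^{8m}\frac1{i!\,(8m-i)!}=\frac{2^{8m}}{(8m)!}.$$
Normalizing, we obtain a compatible vector $G^{(w)}$ of norm one and order $8m$, supported in $I$, with
$$|G^{(w)}(w)|\ge\frac{(8m)!}{(2\Lambda)^{8m}}\ge\left(\frac{\alpha}{21}\right)^{8m}. \tag{20}$$
By Proposition 3 with $t=6m$, there is a $C_1\ge1$ such that all entries of $G_0V$ and $G^{(w)}V$ have magnitude at most $(C_1\beta)^{3m}$.

*Step 4: a reliably decoded part.* One of the weights $v_k$ and $n$ has sign opposite to $s(0)$. Name that weight and $0$ as $w_+$ and $w_-$, so that $s(w_\pm)=\pm1$. Let $\hat u$ output the label of whichever of $\mu(w_+)$ and $\mu(w_-)$ is closer to $|y|$.

Each $\mu(w_\pm)$ is at distance at least $(1-2p)\alpha n/8$ from $J$ and from the midpoint of the two means. Put $c_0\triangleq(1-2p)^2\alpha^2/32$. By (16), given $|X|=w_\pm$, each of the events $\{|Y|\in J\}$ and $\{\hat u(Y)\ne U\}$ has probability at most $2e^{-c_0n}$. Since $\beta\ln(1/\beta)\to0$ as $\beta\to0$, we may assume that
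$$2^{m+2}e^{-c_0n}\le\beta^{3m}. \tag{21}$$

*Step 5: exact cancellation.* Consider the compatible vector
$$G'\triangleq G_0+2^{-m}\sum_{w:\,|w-w^*|\le2m}G^{(w)}+2^m(\mathbf 1_{w_+}-\mathbf 1_{w_-}).$$
Steps 3 and 4 give $|G'V|\le3(C_1\beta)^{3m}$ on $J$. By Proposition 4 there is an $F$, supported within distance $2m$ of $w^*$, with $FV=G'V$ on $J$ and
$$\|F\|\le3\big(C_0^2C_1^3\beta\big)^m\le2^{-m}\left(\frac\alpha{21}\right)^{8m}. \tag{22}$$
The last inequality holds for small $\beta$.

Put $G\triangleq G'-F$. At each $w$ in the support of $F$, (20) and (22) give
$$s(w)G'(w)\ge2^{-m}|G^{(w)}(w)|\ge|F(w)|.$$
Hence $G$ is compatible. Under the input distribution (17), every output with weight in $J$ is tied.

*Step 6: the error probabilities.* Let $G_I$ be the restriction of $G$ to $I$. Then $\|G_I-G_0\|\le(4m+2)2^{-m}$. It follows that $\|G_I\|=1+o(1)$ and $\|G\|=2^{m+1}+\|G_I\|$. Each label therefore has probability $1/2+o(1)$.

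If $|w-w^*|<m/2$, then by (16) an input of weight $w$ gives $|Y|\notin J$ with probability at most $2e^{-m^2/(2n)}$. Together with (19), this shows that
$$\xi\triangleq\sum_w|G_I(w)|\sum_{j\notin J}V(w,j)\le e^{-\Omega(n)},$$
where the implied constant depends only on $p$, $\alpha$ and $\beta$. Applying (4) with the decoder of Step 4, and using (21), we obtain
$$\frac{\|G_I\|-\xi}{2\|G\|}\le a_n\le\frac{\|G_I\|+\beta^{3m}}{\|G\|},\qquad b_n\le\frac{\xi+\beta^{3m}}{\|G\|}.$$
Thus $a_n=\Theta(2^{-m})$ and $b_n/a_n\le e^{-\Omega(n)}$, which proves (9). ∎

## IV. Conclusion

The insensitivity of the error exponent to ties, established in [1], [2] for codeword decoding, does not extend to all functions of the codeword. It does extend, under arbitrary input distributions, to functions of threshold degree $o(n)$ and to functions decodable with maximal error probability at most a constant smaller than $1/2$. For binary functions of the Hamming weight, the degree condition is exact on every BSC.

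We have not obtained a necessary and sufficient condition for general functions. We also do not know whether the factor $\sqrt n$ in (6) is needed, or whether the dependence on $n$ in (5) can be removed for every $p$. The largest exponent of $b_n$ that can accompany a given exponent of $a_n$ remains to be determined.

## Appendix A. Proof of Proposition 3

Put $A(z)\triangleq p+(1-p)z$ and $B(z)\triangleq1-p+pz$. Then
$$\sum_jV(w,j)z^j=A^wB^{n-w}. \tag{23}$$
Let $|z|=1$ and $\omega\triangleq|z-1|$. We have
$$|A|^2=|B|^2=1-p(1-p)\omega^2\ge(1-2p)^2 .$$
Write $A/B=e^{\mathrm i\theta}$ with $|\theta|\le\pi$. Since $A-B=(1-2p)(z-1)$,
$$|\theta|\le\frac\pi2\left|\frac AB-1\right|\le\frac{\pi\omega}2 .$$
Let $\bar w$ be an endpoint of the interval supporting $G$, and expand $e^{\mathrm i(w-\bar w)\theta}$ by Taylor's theorem. The terms of degree less than $t$ are orthogonal to $G$, so
$$\Big|\sum_wG(w)e^{\mathrm iw\theta}\Big|\le\|G\|\frac{(\Lambda|\theta|)^t}{t!}.$$
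Each coefficient of a polynomial is bounded by its maximum modulus on the unit circle. Hence
$$|(GV)(j)|\le\frac{\|G\|}{t!}\max_{\omega\ge0}\Big(\frac{\pi\Lambda\omega}2\Big)^te^{-np(1-p)\omega^2/2}=\frac{\|G\|}{t!}\Big(\frac{\pi\Lambda}2\Big)^t\Big(\frac t{e\,np(1-p)}\Big)^{t/2}.$$
The claim follows from $t!\ge(t/e)^t$ and $\pi\sqrt e/2<3$. ∎

## Appendix B. Proof of Proposition 4

We first express multiplication by the output weight as an operation on the input. With $A$ and $B$ as in Appendix A,
$$z\frac{d}{dz}\big(A^wB^{n-w}\big)=z\Big[(1-p)w\,A^{w-1}B^{n-w}+p(n-w)\,A^wB^{n-w-1}\Big].$$
Substitute $z=\big((1-p)A-pB\big)/(1-2p)$ for the leading factor on the right. The result is a combination of the polynomials $A^{w'}B^{n-w'}$ with $0\le w'\le n$ and $|w'-w|\le1$. Its coefficients have absolute sum at most $n/(1-2p)$. By (23), there is a tridiagonal matrix $M$ such that, for every $G$,
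$$(GMV)(j)=j\,(GV)(j),\qquad\|GM\|\le\frac n{1-2p}\|G\|. \tag{24}$$

Next we bound $V(w^*,j)$ from below on $J$. For large $n$ we have $J\subseteq[pn/2,\,(1-p/2)n]$. Summing $W(y|x)\le qW(y'|x)$ over adjacent pairs of weights $j$ and $j+1$, in both directions, gives
$$\frac1q\le\frac{(j+1)\,V(w^*,j+1)}{(n-j)\,V(w^*,j)}\le q .$$
Consecutive values of $V(w^*,\cdot)$ on $J$ therefore differ by a factor of at most $2q/p$. By (16), $J$ has probability at least $1/2$ for large $n$. Hence
$$V(w^*,j)\ge\frac{(p/2q)^{2m}}{2(2m+1)}\qquad\text{for all }j\in J. \tag{25}$$

Now define
$$F\triangleq\sum_{j\in J}\frac{\varphi(j)}{V(w^*,j)}\;\mathbf 1_{w^*}\prod_{j'\in J\setminus\{j\}}\frac{M-j'\,\mathrm{Id}}{j-j'} .$$
Each product has $2m$ tridiagonal factors, so $F$ is supported within distance $2m$ of $w^*$. By (24) and Lagrange interpolation, $FV=\varphi$ on $J$.

Each factor $M-j'\,\mathrm{Id}$ multiplies norms by at most $2n/(1-2p)$. Also
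$$\prod_{j'\in J\setminus\{j\}}|j-j'|\ge(m!)^2\ge(m/e)^{2m}.$$
With (25), this gives
$$\|F\|\le2(2m+1)^2\left(\frac{4eq\,n}{p(1-2p)\,m}\right)^{2m}\max_J|\varphi| .$$
For large $n$ we have $n/m\le2/\beta$ and $2(2m+1)^2\le2^{2m}$. The claim follows with $C_0=16eq/\big(p(1-2p)\big)$. ∎
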